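# Bounds and asymptotics for optimal threshold factors of explicit general linear methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal threshold factor $R_{s,k,p}$ measures the largest monotonicity preserving timestep of explicit $s$-stage, $k$-step methods of order $p$ for linear autonomous equations. Ketcheson proved that $R_{s,k,p}\le s$. We show that $R_{s,k,p}\le s(s+2)/(s+p)$, that this bound is attained up to an absolute constant if $p\le s\sqrt k/16$, and that $R_{s,k,p}=0$ if $p\ge(2s+1)\sqrt k$. For odd $p$ and $s\ge32p$ we prove that $R_{s,k,p}=R_{s,1,p}$, so that additional steps give no gain. For fixed $s$ and $p\to\infty$ we determine $R_{s,k,p}$ up to $o(1/p)$, uniformly in $k$, in terms of one constant defined by an extremal problem for entire functions.

## 1. Introduction

Consider the linear initial value problem

$$\mathbf u'=\mathbf L\mathbf u,\qquad \mathbf u(t_0)=\mathbf u_0, \tag{1}$$

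where the constant matrix $\mathbf L$ satisfies $\|\mathbf I+\Delta t\mathbf L\|\le1$ for $0<\Delta t\le\Delta t_{\rm FE}$. A $k$-step method with threshold factor $R$ then guarantees

$$\|\mathbf u_n\|\le\max\{\|\mathbf u_{n-1}\|,\dots,\|\mathbf u_{n-k}\|\}\qquad\text{for }\Delta t\le R\,\Delta t_{\rm FE};$$

see [11, 7]. The threshold factor also bounds from above the strong stability preserving coefficient, which plays the same role for nonlinear problems.

Let $R_{s,k,p}$ be the largest threshold factor of an explicit method with $s$ stages, $k$ steps and order $p$. Ketcheson [7] computed many of these numbers by linear programming and proved

$$R_{s,k,p}\le s. \tag{2}$$

Bresten et al. [3] later found $R_{s,k,2}$ exactly. This bounds $R_{s,k,p}$ for all $p\ge2$, but the bound tends to $s$ as $k\to\infty$.

More is known when $k=1$ or $s=1$. For one-step methods, Kraaijevanger [8] proved $R_{s,1,p}\le s-p+1$ for $p\le s$, and Ait-Haddou [1] proved

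$$\ell_n^{(s-2n+1)}\le R_{s,1,2n-1}\le\ell_n^{(s-n)}\qquad(s\ge2n-1), \tag{3}$$

where $\ell_n^{(\alpha)}$ is the smallest zero of the Laguerre polynomial $L_n^{(\alpha)}$. One-stage methods were studied by Lenferink [9]. Németh and Ketcheson [10] showed that $R_{1,k,p}>0$ for large $k$; a sufficient condition cubic in $p$, which also covers variable stepsizes, appears in [5].

Here we treat all three parameters together. We prove

$$\frac1{64}\,\frac{s^2}{s+p}\le R_{s,k,p}\le\frac{s(s+2)}{s+p}, \tag{4}$$

where the upper bound always holds and the lower bound holds for $p\le s\sqrt k/16$. That restriction is necessary up to a constant, because $R_{s,k,p}=0$ for $p\ge(2s+1)\sqrt k$. We then obtain precise results for many stages and for high order.

Two ideas come from the work just cited. The use of Farkas' lemma together with a Markov-type inequality is due to [10], for $s=1$. The connection with Gaussian quadrature and with the Poisson distribution is due to [1], for $k=1$.

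Section 2 proves (4) and the order barrier. Section 3 shows that $R_{s,k,p}$ is independent of $k$ when $p$ is odd and $s\ge32p$. Section 4 gives the asymptotics for fixed $s$ and $p\to\infty$. Section 5 lists what remains open.

## 2. Bounds on optimal threshold factors

**2.1. General linear methods.** Throughout, $s,k,p$ are positive integers. As in [7], an explicit general linear method for (1) is a recurrence

$$\mathbf u_n=\sum_{i=1}^k\psi_i(\Delta t\mathbf L)\mathbf u_{n-i}$$

with real polynomials $\psi_i$ of degree at most $s$. It has order $p$ if $\sum_i\psi_i(z)e^{-iz}=1+O(z^{p+1})$. Its threshold factor is the largest $r$ such that the $\psi_i$ and all their derivatives are nonnegative on $(-r,0]$. We set $R_{s,k,p}=0$ if no method of order $p$ has a positive threshold factor.

By [7, Corollary 1 and Section 2.4], a number $r>0$ satisfies $r\le R_{s,k,p}$ if and only if there are $\gamma_{ij}\ge0$ with

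$$\sum_{i=1}^k\sum_{j=0}^s\gamma_{ij}\Big(1+\frac zr\Big)^je^{-iz}=1+O(z^{p+1}). \tag{5}$$

**2.2. The dual feasibility problem.** Let $\mathcal P_p(r)$ be the space of functions $e^{-rt}q(t)$, where $q$ is a real polynomial of degree at most $p$. Write

$$D=-\frac d{dt},\qquad I^0f=f,\qquad I^lf(t)=\int_t^\infty\frac{(u-t)^{l-1}}{(l-1)!}f(u)\,du\quad(l\ge1).$$

For $r>0$, the operators $D^l$ and $I^l$ are mutually inverse on $\mathcal P_p(r)$.

**Definition 1.** A function $h$ is *admissible* at $t$ if $D^jh(t)\ge0$ for $0\le j\le s$. A *certificate* for $r>0$ is a function $h\in\mathcal P_p(r)$ that is admissible at $1,\dots,k$ and has $h(0)<0$.

By Leibniz' rule, products of admissible functions are admissible. The case $s=1$ of the next lemma is [10, Lemma 3.1].

**Lemma 1.** *For $r>0$, a certificate exists if and only if $r>R_{s,k,p}$.*

*Proof.* We have $(1+D/r)^je^{-zt}=(1+z/r)^je^{-zt}$. Comparing powers of $z$ shows that (5) is equivalent to

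$$q(0)=\sum_{i,j}\gamma_{ij}\big((1+D/r)^jq\big)(i)\qquad\text{whenever }\deg q\le p.$$

For $h=e^{-rt}q$ this reads $h(0)=\sum\gamma_{ij}r^{-j}e^{ri}D^jh(i)$. Now apply Farkas' lemma. ∎

**2.3. Upper bounds.** The first bound holds for any number of steps.

**Theorem 1.** *Let $n=\lceil p/2\rceil$. For all $s,k,p$,*

$$R_{s,k,p}\le\ell_n^{(s-1)}\le\frac{s(s+2)}{s+2n}\le\frac{s(s+2)}{s+p}.$$

*Proof.* Put $\ell=\ell_n^{(s-1)}$ and $P(x)=L_n^{(s-1)}(x)/(x-\ell)$. For $r>\ell$ let

$$f(t)=e^{-rt}(rt-r)P(rt)^2,\qquad h=I^sf\in\mathcal P_p(r).$$

Since $f\ge0$ on $[1,\infty)$, the function $h$ is admissible there. Orthogonality gives $\int_0^\infty x^{s-1}e^{-x}(x-\ell)P^2\,dx=0$, so

$$h(0)=\frac{\ell-r}{r^s(s-1)!}\int_0^\infty x^{s-1}e^{-x}P(x)^2\,dx<0.$$

Thus $h$ is a certificate. The second inequality is the classical bound $\ell_n^{(\alpha)}\le(\alpha+1)(\alpha+3)/(2n+\alpha+1)$ [12, Section 6.31]. ∎

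For $p\le2$ this is (2). For $p\ge3$ it gives $R_{s,k,p}\le s+1-\sqrt{s+1}$, which is attained by the methods of [7] with $R_{3,3,3}=2$ and $R_{8,2,3}=6$. Table 1 gives further comparisons.

TABLE 1. Values of $R_{s,k,p}$ computed in [7], with the bound $\ell_n^{(s-1)}$ in parentheses.

| $(s,k)$ | $(1,50)$ | $(2,10)$ | $(3,10)$ | $(4,10)$ |
|---|---|---|---|---|
| $p=3$ | 0.583 (0.586) | 1.243 (1.268) | 2 (2) | 2.617 (2.764) |
| $p=5$ | 0.411 (0.416) | 0.905 (0.936) | 1.467 (1.517) | 2.002 (2.141) |

The same construction on $[0,k]$ gives an order barrier.

**Theorem 2.** *If $R_{s,k,p}>0$, then $p^2\le s^2+4s(s+1)(k-1)$. In particular, $p<(2s+1)\sqrt k$.*

*Proof.* We may assume $p>s$. Put $n=\lceil(p-s)/2\rceil$. The orthogonal polynomial of degree $n$ for the weight $x^{s-1}$ on $[0,1]$ is

$$J(x)={}_2F_1(-n,n+s;s;x)=1-e_1x+e_2x^2-\cdots,$$

where $e_1=n(n+s)/s$ and $2e_2/e_1=(n-1)(n+s+1)/(s+1)$. Let $\xi$ be the smallest of its zeros $\xi_l\in(0,1)$. The Euler–Rayleigh estimate gives

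$$\frac1\xi\ge\frac{\sum\xi_l^{-2}}{\sum\xi_l^{-1}}=e_1-\frac{2e_2}{e_1}=1+\frac{n(n+s)}{s(s+1)}\ge1+\frac{p^2-s^2}{4s(s+1)}.$$

It remains to show that $k\xi\ge1$. Put $P(u)=J(u/k)/(u-k\xi)$ and

$$q(t)=\int_t^k(u-t)^{s-1}(u-1)P(u)^2\,du.$$

This polynomial has degree $s+2n-1\le p$ and is admissible on $[1,k]$. By orthogonality, $q(0)=(k\xi-1)\int_0^ku^{s-1}P^2\,du$. If $k\xi<1$, then $e^{-rt}q$ is a certificate for every $r>0$, so $R_{s,k,p}=0$. ∎

**2.4. A lower bound.** We now show that certificates cannot exist for small $r$ when $k$ is large enough. The first tool is a weighted form of the Bernstein–Walsh inequality.

**Lemma 2.** *Let $r,b>0$, and let $G\in\mathcal P_p(\pm r)$ satisfy $|G|\le1$ on $[0,b]$. Then, for all $z\in\mathbb C$,*

$$|G(z)|\le\exp\Big(2p\sqrt{|z|/b}+r\sqrt{|z|(b+|z|)}\Big).$$

*Proof.* Write $G(z)=e^{\lambda z}q(z)$ with $|\lambda|=r$, and $z=\frac b4(2-w-w^{-1})$ with $0<|w|\le1$. The function

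$$w^pG(z)e^{\lambda b(w^{-1}-w)/4}=w^pq(z)e^{\lambda b(1-w)/2}$$

is entire in $w$. Its modulus is at most 1 on the unit circle, hence also in the disk. Therefore $|G(z)|\le|w|^{-p}e^{rb|w^{-1}-w|/4}$. Finally,

$$\frac b4|w^{-1}-w|=\sqrt{|z(z-b)|},\qquad \log\frac1{|w|}\le|w|^{-1/2}-|w|^{1/2}\le2\sqrt{|z|/b}.\qquad∎$$

A certificate must increase on average over $[0,k]$, although it is admissible at the integers. The next lemma shows that this forces a large derivative.

**Lemma 3.** *Let $h\in\mathcal P_p(r)$ be a certificate, scaled so that $g=Dh$ has $\int_0^k|g|=1$. Put $g_-=\max(-g,0)$. Then $\int_0^kg_->1/2$. For each integer $M$ with $0\le M\le k/2$, there are $G_1\in\mathcal P_p(r)$ and $G_2\in\mathcal P_p(-r)$, of modulus at most 1 on $[0,k/2]$, such that*

$$\int_M^{k-M}g_-\le\frac{G_1^{(s)}(M)+G_2^{(s)}(M)}{s!}. \tag{6}$$

*Proof.* The first claim follows from $\int_0^kg=h(0)-h(k)<0$. For $1\le i\le k$ and $t\in[i-1,i]$, Taylor's formula gives

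$$g(t)=\sum_{j=0}^{s-1}\frac{(i-t)^j}{j!}D^{j+1}h(i)+\int_t^i\frac{(u-t)^{s-1}}{(s-1)!}D^sg(u)\,du.$$

The sum is nonnegative. Integrating in $t$ and summing over $M<i\le k-M$, we obtain

$$\int_M^{k-M}g_-\le\frac1{s!}\int_M^{k-M}|g^{(s)}|.$$

Define

$$G_1(z)=\int_M^{k/2}\operatorname{sgn}\big(g^{(s)}(t)\big)\,g(t-M+z)\,dt.$$

Then $G_1\in\mathcal P_p(r)$, $|G_1|\le1$ on $[0,k/2]$, and $G_1^{(s)}(M)=\int_M^{k/2}|g^{(s)}|$. Defining $G_2$ in the same way from $t\mapsto g(k-t)$ accounts for the interval $[k/2,k-M]$. ∎

**Theorem 3.** *If $p\le s\sqrt k/16$, then*

$$R_{s,k,p}\ge\frac{s^2}{32\sqrt{s^2+4p^2}}\ge\frac1{64}\,\frac{s^2}{s+p}.$$

*Proof.* Suppose that $r=s^2/(32\sqrt{s^2+4p^2})$ has a certificate, and apply Lemma 3 with $M=0$. Put $b=128p^2/s^2$. Then

$$b\le k/2,\qquad 2p\sqrt{32/b}=s,\qquad r\sqrt{32(b+32)}=s.$$

By Lemma 2, $|G_1|$ and $|G_2|$ are at most $e^{2s}$ on the circle $|z|=32$. Cauchy's estimate and (6) give

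$$\tfrac12<\int_0^kg_-\le2(e^2/32)^s<\tfrac12,$$

a contradiction. ∎

This completes the proof of (4). The two sides of (4) differ by a factor of at most 192.

## 3. Methods with many stages

**3.1. One-step methods.** Let $X$ have the Poisson distribution with mean $r$, and write $E_r$ for expectation. For $k=1$, comparison of factorial moments turns (5) into

$$E_rQ(X)=\sum_{j=0}^s\gamma_{1j}Q(j)\qquad\text{whenever }\deg Q\le p. \tag{7}$$

Thus $r\le R_{s,1,p}$ means that $(E_rX,\dots,E_rX^p)$ lies in the cyclic polytope with vertices $(j,\dots,j^p)$, $0\le j\le s$.

Let $p=2m+1\le s$. By Gale's evenness condition [4], the facet inequalities of this polytope are $E_rQ(X)\ge0$, where

$$Q=xT\quad\text{or}\quad Q=(s-x)T,\qquad T(x)=\prod_{l=1}^m(x-a_l)(x-a_l-1), \tag{8}$$

and $Q$ has $p$ distinct zeros in $\{0,\dots,s\}$. The corresponding pairing of nodes in optimal one-step methods was found in [1]. Each $T$ in (8) has the form $P(x)P(x+1)$, which lets us locate these nodes.

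**Lemma 4.** *Let $r\ge48m>0$ and $T(x)=P(x)P(x+1)$, where $P\ne0$ is a real polynomial of degree at most $m$. Then $E_rT(X)>0$ and*

$$0.85^2\,r\le\frac{E_r[XT(X)]}{E_rT(X)}\le1.15^2\,r.$$

*Proof.* For $\deg U\le m$ put $\|U\|^2=E_rU(X)^2$ and $\Delta U(x)=U(x+1)-U(x)$. The monic Charlier polynomials $C_l$ are orthogonal, with $\|C_l\|^2=l!\,r^l$ and $\Delta C_l=lC_{l-1}$. Hence $\|\Delta U\|\le\varepsilon\|U\|$, where $\varepsilon=48^{-1/2}$.

With $V=U+\frac12\Delta U$, consider the quadratic form

$$[U]^2:=E_r[U(X)U(X+1)]=\|V\|^2-\tfrac14\|\Delta U\|^2.$$

Since $\frac12\|\Delta U\|\le\frac{\varepsilon}{2-\varepsilon}\|V\|\le\frac1{12}\|V\|$, this form is positive definite and $[U]^2\ge\frac{143}{144}\|V\|^2$. It follows that

$$[\Delta U]\le\|\Delta V\|\le\varepsilon\|V\|\le0.15\,[U].$$

Now $E_rT(X)=[P]^2$ and $E_r[XT(X)]=rE_rT(X+1)=r[P+\Delta P]^2$. The triangle inequality finishes the proof. ∎

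**3.2. Multistep methods.** The following lemma will show that a one-step certificate stays admissible at all later integers.

**Lemma 5.** *Let $z_0<\dots<z_{p-1}\le s$ be integers, $Q(x)=\prod_l(z_l-x)$ and $d=s-z_0$. If $u\ge(\sqrt d+\sqrt p)^2$, then*

$$\sum_{j=0}^\infty Q(s+j)\frac{(-u)^j}{j!}\ge0.$$

*Proof.* Put $N_l(x)=\prod_{i=0}^{l-1}(z_0+i-x)$. We have

$$(z_l-x)N_i=N_{i+1}+(z_l-z_0-i)N_i,$$

and $z_l-z_0-i\ge0$ for $i\le l$. Multiplying the factors of $Q$ in order, we see that $Q$ is a nonnegative combination of $N_0,\dots,N_p$.

It therefore suffices to prove that $w_l=e^u\sum_jN_l(s+j)(-u)^j/j!$ is positive for $l\le p$. The generating function $\sum_lw_lz^l/l!=(1-z)^de^{uz}$ gives

$$w_0=1,\qquad w_{l+1}=(u-d+l)w_l-ul\,w_{l-1}.$$

Induction now shows that $w_{l+1}\ge\sqrt{up}\,w_l>0$ for $0\le l<p$, because

$$\frac{w_{l+1}}{w_l}\ge u-d+l\big(1-\sqrt{u/p}\big)\ge u-d+p-\sqrt{up}\ge\sqrt{up}.\qquad∎$$

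**Theorem 4.** *If $p$ is odd and $s\ge32p$, then $R_{s,k,p}=R_{s,1,p}$ for every $k$.*

*Proof.* For $p=1$ both sides equal $s$. Let $p=2m+1\ge3$ and $r_0=R_{s,1,p}$. Only $R_{s,k,p}\le r_0$ needs proof.

By Lemma 4, the inequalities with $Q=xT$ hold for all $r\ge24p$. Those with $Q=(s-x)T$ hold at $r=24p$, since $1.15^2\cdot24<32$. Hence $r_0\ge24p$.

There are finitely many facets, so some $Q=(s-x)T$ satisfies $E_rQ(X)<0$ along a sequence $r\downarrow r_0$. Then $E_{r_0}Q(X)=0$. Since $Q\ge0$ on $\{0,\dots,s\}$, the weights in (7) at $r_0$ are supported on the zeros of $Q$. Lemma 4 also gives $s\le1.15^2r_0$.

Let $a$ be the smallest zero of $Q$. Form $\widetilde T$ from $T$ by replacing the zeros $a,a+1$ with $s,s+1$. By (7),

$$E_{r_0}\big[(X-a-1)\widetilde T(X)\big]=-\gamma_{1a}\widetilde T(a)\le0,$$

so Lemma 4 gives $a+1\ge0.85^2r_0$. Thus $d=s-a\le0.6\,r_0+1$. As $r_0\ge24p\ge72$,

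$$\sqrt d+\sqrt p\le\Big(\sqrt{0.6+1/72}+\sqrt{1/24}\Big)\sqrt{r_0}<\sqrt{r_0}. \tag{9}$$

For $r$ in the above sequence, put $h(t)=\sum_{l\ge0}Q(l)\,(r-rt)^l/l!$. Expanding $Q$ in falling factorials shows that $h\in\mathcal P_p(r)$. Moreover,

$$D^jh(t)=r^j\sum_{l\ge0}Q(j+l)\frac{(r-rt)^l}{l!}.$$

Hence $h(0)=e^rE_rQ(X)<0$, and $D^jh(1)=r^jQ(j)\ge0$ for $0\le j\le s$. For $t\ge2$, Lemma 5 with $u=r(t-1)$ and (9) give $D^sh(t)\ge0$. Since $D^jh=I^{s-j}D^sh$, the function $h$ is admissible on $[2,\infty)$. It is therefore a certificate for every $k$. Let $r\downarrow r_0$. ∎

In this range, the bounds (3) thus hold for any number of steps.

For third order, fewer stages can suffice. Let $s=\nu^2$ with an integer $\nu\ge4$, so that $r_0=\nu^2-\nu$ by [8]. Take $Q=(s-x)(a-x)(a+1-x)$ with $a=(\nu-1)^2$. Direct computation shows that $E_rQ(X)$ vanishes at $r_0$ with derivative $-2r_0$. The sum in Lemma 5 equals $ue^{-u}((u-2\nu)^2-2\nu)$, which is positive for $u\ge r_0$. The last paragraph of the proof then gives

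$$R_{\nu^2,k,3}=\nu^2-\nu\qquad(\nu\ge4,\ k\ge1).$$

By contrast, [7] reports $R_{9,2,3}=6.674$, whereas $R_{9,1,3}=6$.

## 4. Methods of high order

**4.1. The limiting problem.** In this section $s$ is fixed. We use the classical device, going back to Bernstein, of passing from polynomials to entire functions.

For $\tau>0$, let $\mathcal B_\tau$ be the space of real entire functions that are bounded on $[0,\infty)$ and satisfy $|h(z)|\le Ce^{\tau\sqrt{|z|}}$ for some $C$.

**Definition 2.** The constant $\tau_s\in[0,\infty]$ is the infimum of those $\tau$ for which $\mathcal B_\tau$ contains a function $h\not\equiv0$ that is admissible at every positive integer and has $h(0)\le0$.

We need three standard facts about an entire function $H$ of exponential type at most $\tau$ [2, Theorems 6.2.4, 6.8.1 and 7.5.1].

- **Phragmén–Lindelöf.** If $|H|\le1$ on $\mathbb R$, then $|H(z)|\le e^{\tau|\operatorname{Im}z|}$.
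- **Paley–Wiener.** If $H\in L^2(\mathbb R)$, then $H$ is the Fourier transform of a function in $L^2[-\tau,\tau]$.
- **Akhiezer.** If $H$ is bounded and nonnegative on $\mathbb R$, then $H=|F|^2$ on $\mathbb R$ for an entire $F$ of exponential type at most $\tau/2$.

Let $h\in\mathcal B_\tau$ and $t>0$. On the circle $|z-t|=\sqrt t$ we have $|\operatorname{Im}\sqrt z|\le|\sqrt z-\sqrt t|\le1$. The first fact, applied to $h(x^2)$, and Cauchy's estimate give

$$|h^{(j)}(t)|\le j!\,e^\tau t^{-j/2}\sup_{[0,\infty)}|h|. \tag{10}$$

Together with Cauchy's estimate on unit circles, this shows that $\mathcal B_\tau$ is closed under differentiation.

In Sections 4.2 and 4.3 we consider a sequence of triples $(k,p,r)$ with $r>0$ and

$$p\to\infty,\qquad pr\to\rho\in[0,\infty),\qquad p/\sqrt k\to y\in[0,\infty).$$

Then $k\to\infty$ and $r\to0$. A subscript $p$ indicates dependence on the term of the sequence. We put

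$$\theta=\inf_{v>y}\,(2v+\rho/v).$$

**4.2. Existence of methods.**

**Lemma 6.** *If $\theta<\tau_s$, then eventually $r\le R_{s,k,p}$.*

*Proof.* Otherwise certificates exist along a subsequence. Choose $v>y$ with $\tau:=2v+\rho/v<\tau_s$, and put $b=p^2/v^2$. Eventually $b\le k$.

Multiply each certificate by $(1-t/k)^N$ with $N=\lfloor\sqrt p\rfloor$. This factor is admissible on $[0,k]$, so the product $h_p$ is a certificate for order $p+N$. Scale it so that $g_p=Dh_p$ has $\int_0^k|g_p|=1$. Since $h_p(k)=0$, we have $|h_p|\le1$ on $[0,k]$.

The exponent in Lemma 2, with degree $p+N$, tends to $\tau\sqrt{|z|}$ locally uniformly. By Montel's theorem, a subsequence of $h_p$ converges locally uniformly to some $h\in\mathcal B_\tau$. This limit is admissible at all positive integers, and $h(0)\le0$. Since $\tau<\tau_s$, we conclude that $h\equiv0$.

The functions $h_p(k-z)$ are also locally uniformly bounded, by Lemma 2. They vanish at $0$ to order at least $N\to\infty$, so they too tend to zero locally uniformly. For each fixed positive integer $M$, it follows that

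$$\int_0^M|g_p|+\int_{k-M}^k|g_p|\to0.$$

Now apply Lemma 2 on $[0,b/2]$ to the functions $G_1,G_2$ of Lemma 3. Along a further subsequence they converge locally uniformly to members of $\mathcal B_{2\tau}$ of modulus at most 1 on $[0,\infty)$. By (6) and (10),

$$\tfrac12\le\limsup\int_0^k(g_p)_-\le2e^{2\tau}M^{-s/2}.$$

This is false for large $M$. ∎

**4.3. Nonexistence of methods.** For the converse we must turn an entire function into certificates. We first arrange strict inequalities.

**Lemma 7.** *If $\tau>\tau_s$, there are $f\in\mathcal B_\tau$ and a positive integer $M$ such that $f(t)=O(t^{-s-1})$ as $t\to\infty$, $f>0$ on $[M,\infty)$, and*

$$I^sf(0)<0,\qquad I^lf(i)>0\quad(0\le l\le s,\ 1\le i\le M). \tag{11}$$

*Proof.* Take $h_0\in\mathcal B_{\tau'}$ as in Definition 2, with $\tau'<\tau$. For $\delta>0$ put

$$\chi(t)=\frac1t\Big(1-\frac{\sin\delta\sqrt t}{\delta\sqrt t}\Big),\qquad\phi=I^s(\chi^{s+1}).$$

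Then $\phi$ extends to a member of $\mathcal B_{(s+2)\delta}$. For $0\le j\le s$ and $t\ge0$, the derivative $D^j\phi(t)$ lies between positive multiples of $(1+t)^{-1-j}$.

Write $h_0=t^mu$ with $u(0)\ne0$. Negative powers of $t$ are admissible on $(0,\infty)$. Hence $u$ is admissible at the positive integers, and so is $tu$ if $m\ge1$. If $u(0)<0$, put $h_1=u$. Otherwise $m\ge1$, and we put

$$h_1=(t-\varepsilon)u\phi=tu\cdot(\phi-\varepsilon\phi/t).$$

For small $\varepsilon>0$ the last factor is admissible on $[1,\infty)$, because $D^j(\phi/t)=O(t^{-2-j})$. In both cases $h_1$ is admissible at the positive integers and $h_1(0)<0$.

Let $h=h_1\phi^{s+2}+\varepsilon'\phi$, with $\varepsilon'>0$ so small that $h(0)<0$. If $\delta$ is small enough, then $h_1,h\in\mathcal B_\tau$. We have $D^jh(i)>0$ for $0\le j\le s$ and all positive integers $i$. By (10), $D^j(h_1\phi^{s+2})=O(t^{-s-2})$ for $j\le s$. Thus $f=D^sh$ is eventually positive and is $O(t^{-s-1})$, and $h=I^sf$. ∎

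Next we approximate exponentials by products of Chebyshev polynomials and Hermite functions. In the rest of this subsection, constants are independent of the term of the sequence.

**Lemma 8.** *Let $\alpha>0$ and $-\alpha\theta\le\sigma\le\alpha\theta$. There are functions $A_p(x)=e^{-\alpha rx^2}q_p(x)$, with complex polynomials $q_p$ of degree at most $2\alpha p+O(1)$, such that $A_p\to e^{\mathrm i\sigma x}$ in $C^1_{\rm loc}(\mathbb R)$ and*

$$|A_p(x)|\le C(1+|x|)^{1/2}\qquad(|x|\le\sqrt k).$$

*Proof.* By conjugation we may assume $\sigma\ge0$. Put $\lambda=\min\{1,\rho/(2y^2)\}$, with $\lambda=1$ if $y=0$. Evaluating the infimum that defines $\theta$ gives

$$\theta=2(1-\lambda)y+\sqrt{8\lambda\rho}.$$

We can therefore write $\sigma=\sigma_1+\sigma_2$, where

$$\sigma_1=\mu_1y,\qquad\sigma_2=\sqrt{4\alpha\rho\mu_2},\qquad\mu_1,\mu_2\ge0,\qquad\mu_1+\mu_2\le2\alpha.$$

We approximate $e^{\mathrm i\sigma_1x}$ and $e^{\mathrm i\sigma_2x}$ separately and multiply.

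If $\sigma_1=0$, use the constant 1. Otherwise take the Chebyshev polynomials $T_m(x/\sqrt k)$ for one even and one odd $m=\mu_1p+O(1)$. Up to sign they are the cosine and sine of $m\arcsin(x/\sqrt k)$. They are bounded by 1 for $|x|\le\sqrt k$, and with suitable signs they converge in $C^1_{\rm loc}$ to $\cos\sigma_1x$ and $\sin\sigma_1x$.

If $\sigma_2=0$, use $e^{-\alpha rx^2}$. Otherwise take one even and one odd $m=\mu_2p+O(1)$, and put $\nu=2m+1$. Let $u_m(Y)$ be the multiple of $e^{-Y^2/(2\nu)}H_m(Y/\sqrt\nu)$ with $(u_m,u_m')(0)=(1,0)$ or $(0,1)$, where $H_m$ is the Hermite polynomial. Then

$$u_m''+(1-Y^2/\nu^2)u_m=0,$$

so $u_m$ tends to $\cos Y$ or $\sin Y$ in $C^1_{\rm loc}$.

The quantity $u_m'^2+(1-Y^2/\nu^2)u_m^2$ decreases for $Y\ge0$, which gives $|u_m|\le2$ for $|Y|\le\nu/2$. On the whole line, $|u_m|\le C\nu^{1/4}$. This follows from Stirling's formula, the inequality $e^{-\xi^2/2}|H_m(\xi)|\le(2^mm!)^{1/2}$ of [6], and the values

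$$|H_{2l}(0)|=(2l)!/l!,\qquad|H_{2l+1}'(0)|=2(2l+1)!/l!.$$

Hence $|u_m(Y)|\le C(1+|Y|)^{1/4}$. Finally substitute $Y=\sqrt{2\alpha r\nu}\,x$, and note that $\sqrt{2\alpha r\nu}\to\sigma_2$. ∎

**Lemma 9.** *If $\theta>\tau_s$, then eventually $r>R_{s,k,p}$.*

*Proof.* Choose $\tau\in(\tau_s,\theta)$, and take $f$ and $M$ from Lemma 7. By dominated convergence, the finitely many strict inequalities (11) eventually hold for any sequence that tends to $f$ pointwise and is bounded by $C(1+t)^{-s-1}$. The same is true with any other limit satisfying (11). We use this three times.

Let $W$ be the monic polynomial whose zeros are those of $f$ in $[0,M)$, with multiplicity. Then $f/W>0$ on $[0,\infty)$. By Akhiezer's theorem, $(f/W)(x^2)=|F(x)|^2$, where $F$ has type at most $\tau/2$. The decay of $f$ gives $F\in L^2(\mathbb R)$. By the Paley–Wiener theorem, $F$ is a pointwise limit of uniformly bounded finite sums $\sum c_le^{\mathrm i\sigma_lx}$ with $|\sigma_l|\le\tau/2$.

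For a function $U$ on $\mathbb R$, write

$$f_U(t)=\tfrac12W(t)\big(|U(\sqrt t)|^2+|U(-\sqrt t)|^2\big).$$

Then $f_F=f$, and every $f_U$ is nonnegative on $[M,\infty)$.

Put $N=2\deg W+2s+3$ and $K(x)=\sin(\delta x)/(\delta x)$. Choose $\delta>0$ so small that $f_{FK^N}$ satisfies (11) and

$$\beta:=(\tau+2N\delta)/\theta<1.$$

Then choose one of the finite sums, $S$, such that $f_{SK^N}$ satisfies (11).

Replace each exponential in $S$ by its approximation from Lemma 8 with $\alpha=\tau/(2\theta)$. Replace $K$ by $(A_p(x)-A_p(-x))/(2\mathrm i\delta x)$, where $A_p$ corresponds to $\sigma=\delta$ and $\alpha=\delta/\theta$. By the $C^1$ convergence, this quotient tends to $K$ pointwise and is $O((1+|x|)^{-1/2})$ for $|x|\le\sqrt k$. We obtain functions $U_p\to SK^N$ with

$$|U_p(x)|\le C(1+|x|)^{(1-N)/2}\qquad(|x|\le\sqrt k).$$

Each $U_p$ is $e^{-\beta rx^2/2}$ times a polynomial of degree at most $\beta p+O(1)$. Hence, eventually,

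$$f_p:=e^{-(1-\beta)rt}f_{U_p}\in\mathcal P_{p-s}(r).$$

Moreover, $f_p\to f_{SK^N}$ pointwise, $f_p\ge0$ on $[M,\infty)$, and $|f_p|\le C(1+t)^{-s-1}$ on $[0,k]$.

It remains to remove the contribution of $[k,\infty)$, where we have no uniform bound. Let $\omega_p$ be the orthogonal polynomial of degree $s$ for the weight $f_p$ on $[k,\infty)$, normalized by $\omega_p(0)=1$. Its zeros exceed $k$, so

$$(1-t/k)^s\le\omega_p(t)\le1\qquad(0\le t\le k).$$

Put $h_p=I^s(\omega_pf_p)\in\mathcal P_p(r)$. Orthogonality gives

$$D^{s-l}h_p(t)=I^l\big(\omega_pf_p\mathbf 1_{[0,k]}\big)(t)\qquad(0\le l\le s,\ 0\le t\le k).$$

So $h_p$ is admissible on $[M,k]$. The truncated functions $\omega_pf_p\mathbf 1_{[0,k]}$ tend to $f_{SK^N}$ with the required bound, so they eventually satisfy (11). Then $h_p$ is also admissible at $1,\dots,M$, and $h_p(0)<0$. It is a certificate. ∎

**4.4. Optimal threshold factors.** Let $\zeta_s$ be the first positive zero of the Bessel function $J_{s-1}$.

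**Theorem 5.** *Fix $s\ge1$. Then $s/\sqrt8\le\tau_s\le2\zeta_s$. As $p\to\infty$, uniformly in $k\ge1$,*

$$p\,R_{s,k,p}=\Phi_s\Big(\frac p{\sqrt k}\Big)+o(1),\qquad
\Phi_s(y)=\begin{cases}\tau_s^2/8,&0\le y\le\tau_s/4,\\ y(\tau_s-2y),&\tau_s/4\le y\le\tau_s/2,\\ 0,&y\ge\tau_s/2.\end{cases}$$

*The least $k$ with $R_{s,k,p}>0$ is $(4/\tau_s^2+o(1))\,p^2$.*

*Proof.* First take $k=p^3$, so that $y=0$ and $\theta=\sqrt{8\rho}$. We have $n\ell_n^{(s-1)}\to\zeta_s^2/4$ [12, Theorem 8.1.3]. If $0<\sqrt{8\rho}<\tau_s$, Lemma 6 with $r=\rho/p$ and Theorem 1 therefore give $\rho\le\zeta_s^2/2$. Hence $\tau_s\le2\zeta_s$. The lower bound $r$ in Theorem 3 satisfies $pr\to s^2/64$, so Lemma 9 gives $\tau_s\ge s/\sqrt8$.

Since $\Phi_s$ is continuous, it suffices to prove the asymptotic formula along sequences with $p/\sqrt k\to y\in[0,\infty]$. For $y=\infty$, both $R_{s,k,p}$ and $\Phi_s(p/\sqrt k)$ eventually vanish, by Theorem 2. For finite $y$, observe that

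$$\Phi_s(y)=\max\Big\{0,\ \max_{v\ge y}v(\tau_s-2v)\Big\}.$$

Thus $0<\rho<\Phi_s(y)$ implies $\theta<\tau_s$, and $\rho>\Phi_s(y)$ implies $\theta>\tau_s$. Lemmas 6 and 9, with $r=\rho/p$, give $pR_{s,k,p}\to\Phi_s(y)$.

Finally, let $k=\lceil cp^2\rceil$ with $c>0$. If $c>4/\tau_s^2$, the formula just proved gives $R_{s,k,p}>0$ eventually. Suppose instead that $c<4/\tau_s^2$ and that $R_{s,k,p}>0$ along a subsequence. For $r=\min\{R_{s,k,p},p^{-2}\}$ we have $\rho=0$ and $\theta=2/\sqrt c>\tau_s$, which contradicts Lemma 9. Since $R_{s,k,p}$ is nondecreasing in $k$, the last claim follows. ∎

## 5. Conclusion

For explicit methods applied to linear autonomous problems, the optimal threshold factor has size $s^2/(s+p)$ when $p\le s\sqrt k/16$, and it vanishes when $p\ge(2s+1)\sqrt k$. The highest order compatible with a positive threshold factor therefore has size $s\sqrt k$.

Additional steps have a limited effect. For odd $p$ and $s\ge32p$ they have none. For fixed $s$ and $p\to\infty$, four times the minimal number of steps already gives the best threshold factor to leading order.

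Several questions remain. The constants in Theorems 2–4 have not been optimized, and we give no non-asymptotic lower bound for $s\sqrt k/16<p<(2s+1)\sqrt k$. Theorem 4 fails for even order, already for $p=2$ [3]. For even $p$ and $s\ge32(p-1)$ it gives only $R_{s,1,p}\le R_{s,k,p}\le R_{s,1,p-1}$. We also have no closed form for $\tau_s$.
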